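# How Long Must a Streaming PMI Rank List Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

The streaming algorithm of Van Durme and Lall keeps, for each word $x \in X$, a short list of the words $y \in Y$ with highest pointwise mutual information (PMI). A word dropped from the list can return only by co-occurring with $x$ again. We determine the best worst-case accuracy attainable under this rule on i.i.d. streams, with exact counts and fixed tie-breaking. Let $V=|Y|\to\infty$, let $|X|=V^{\alpha+o(1)}$ be unbounded, and count only pairs seen at least $m$ times, for fixed $m$. With lists of length $V^{\sigma+o(1)}$, the minimax fraction of the top $k=V^{o(1)}$ words that is missed tends to

$$\left(1-\frac{\sigma}{\kappa}\right)_+^m,\qquad \kappa=\max\left\{1-\alpha,\ \frac1{m+1}\right\}.$$

The original algorithm, given longer lists, attains this value with no assumption on the distribution. The lower bound holds for every algorithm obeying the rule, on polynomially long streams with buffers short relative to the stream. With such buffers, if the stream is only a shuffled multiset, lists of length $o(V)$ can miss almost everything.

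## 1 Introduction

Succinct counters can report how often a given pair has occurred, but cannot list the pairs they hold [Talbot, 2009; Van Durme and Lall, 2009a]. Van Durme and Lall [2009b] therefore accompany their counter with a rank list for each $x$, which holds the only candidates that are remembered by name. A list must keep a word whose last co-occurrence with $x$ may be long past, while the scores of all its competitors go on changing. They bound the resulting error under two assumptions: that the stream is i.i.d., and that PMI falls off with rank in a Zipfian manner.

We ask how much list length it takes to do without the second assumption, and whether some cleverer eviction rule would need less. We answer both questions for large vocabularies, a fixed count threshold $m$, exact counts and $k=V^{o(1)}$. When $X=Y$, lists of length $V^{1/(m+1)}$ recover all but a vanishing fraction of the top-$k$ entries of every i.i.d. stream, and no smaller exponent does so with short buffers. Below this exponent we find the exact limiting error (Theorems 1 and 3), and keeping the currently best words is minimax optimal. The first assumption, by contrast, cannot be weakened to random order (Theorem 2).

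## 2 Problem Definition and Notation

The input is a stream of $n$ pairs $\langle x,y\rangle\in X\times Y$, with counts $c(x,y)$, $c(x)$, $c(y)$ and

$$\mathrm{PMI}(x,y)=\lg\frac{n\,c(x,y)}{c(x)\,c(y)}.$$

Fix an integer $m\ge1$. A word $y$ is *eligible* for $x$ once $c(x,y)\ge m$. Eligible words are ranked by PMI, with ties broken by a fixed order on $Y$. The set $\mathrm{PMI}_k(x)$ consists of the first $k$ of them at the end of the stream, or all of them if there are fewer.

The stream is cut in advance into consecutive buffers. A *shortlist algorithm of size $s$* keeps sets $L(x)$ of at most $s$ words, initially empty. At the end of each buffer it replaces $L(x)$ by a subset of

$$L(x)\cup\{y : \langle x,y\rangle \text{ occurs in the buffer}\}.$$

Its choice may depend on the entire past, on $n$, on the law of the stream and on random coins. What the model excludes is recovering a dropped word by testing all of $Y$ against the counter. The *miss rate* of the algorithm is

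$$\frac1{k|X|}\sum_{x\in X}\mathbb E\,\bigl|\mathrm{PMI}_k(x)\setminus L(x)\bigr|,$$

evaluated on the final lists.

Write $V=|Y|$, $\ell=\ln V$ and $\eta=\ell^{1/4}$. Limits are taken as $V\to\infty$. The *standard scaling* is

$$|X|=V^{\alpha+o(1)}\to\infty,\qquad k=V^{o(1)},\qquad k\le s=V^{\sigma+o(1)},$$

with $m$ and $\alpha,\sigma\ge0$ fixed. We put $\kappa=\max\{1-\alpha,1/(m+1)\}$ and $z_+=\max\{z,0\}$.

Except in Theorem 2, the pairs are i.i.d. with law $p$. We generate the stream by giving each pair an independent uniform time in $[0,1]$ and sorting. For a fixed $x$, let $A_y(t)$ count the copies of $\langle x,y\rangle$ up to time $t$, and let $R_y(t)$ count the other occurrences of $y$. The means of $A_y(1)$ and $R_y(1)$ are denoted $\lambda_y$ and $\mu_y$. Since

$$\mathrm{PMI}(x,y)=\lg\frac{n}{c(x)}-\lg\Bigl(1+\frac{R_y}{A_y}\Bigr),$$

eligible words are ranked in increasing lexicographic order of the *key* $(R_y/A_y,\ y)$.

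### 2.1 Poisson Estimates

In the *Poisson model*, each pair $\langle x,y\rangle$ arrives as an independent Poisson process of rate $np(x,y)$ on $[0,1]$.

**Lemma 1:** Let $Y'\subseteq Y$ have probability at most $1/2$. A nonnegative function of the arrivals whose second word lies in $Y'$ has expectation at most $4$ times its expectation in the Poisson model.

**Proof of Lemma 1:** Let $q=p(Y')$. The two models agree given the number $j$ of such arrivals. The likelihood ratio is therefore

$$\frac{\Pr[\mathrm{Bin}(n,q)=j]}{\Pr[\mathrm{Poi}(nq)=j]}=\frac{\Pr[\mathrm{Poi}(n-nq)=n-j]}{\Pr[\mathrm{Poi}(n)=n]}\le\frac{(n/2)^{-1/2}}{(e\sqrt n)^{-1}}<4,$$

by Stirling's formula and the bound $\max_i\Pr[\mathrm{Poi}(\nu)=i]\le\nu^{-1/2}$. $\square$

Let $h(\nu,u)=u\ln(u/\nu)-u+\nu$. Define $h^+$ to equal $h$ when $u>\nu$ and $0$ otherwise, and $h^-$ to equal $h$ when $u<\nu$ and $0$ otherwise. We use $h^+$ only with $\nu>0$. For $u<\nu$ we have $h^-(\nu,u)\ge(\nu-u)^2/2\nu$, which gives the first of the two inequalities

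$$\sqrt\nu\le\sqrt u+\sqrt{2h^-(\nu,u)},\qquad h^+(\nu,u)\ge u\bigl(\ln(u/\nu)-1\bigr).\tag{1}$$

The second is immediate. With $\Phi$ the normal distribution function, let $g(j)=\Phi(-\sqrt{2j})$. Then $g(0)=1/2$ and $g(j)=\Omega\bigl(e^{-j}/(1+j)\bigr)$.

**Lemma 2:** Let $Z$ be a Poisson process of rate $\nu$, let $0<t_1\le1$, and let $u,u'\ge0$.

(a) The probability that $Z(t)/t\le u$ for some $t\in[t_1,1]$ is at most $e^{-t_1h^-(\nu,u)}$. The same holds with $\ge$ and $h^+$. Consequently $\sup_{t\in[t_1,1]}h^\pm(\nu,Z(t)/t)$ is stochastically dominated by an exponential variable of rate $t_1$.

(b) For integer $u$, $\Pr[Z(1)\le u]\ge g(h^-(\nu,u))$ and $\Pr[Z(1)\ge u]\ge g(h^+(\nu,u))$.

(c) Fix $C\ge1$. If $h^-(\nu,u)\le C\ell$ and $\sqrt u\le\sqrt{u'}+\ell^{1/3}$, then $h^-(\nu,u')\le h^-(\nu,u)+o(\ell)$, uniformly in $\nu,u,u'$.

**Proof of Lemma 2:** The case $\nu=0$ is trivial, so let $\nu>0$.

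For (a), apply the maximal inequality to the mean-one martingale $(u/\nu)^{Z(t)}e^{(\nu-u)t}$, with $0^0=1$. The consequence follows because $h^\pm(\nu,\cdot)$ is continuous and monotone.

For (b), Zubkov and Serov [2013], following Alfers and Dinges [1984], prove for integers $1\le u<M$ that

$$\Pr[\mathrm{Bin}(M,q)\le u]\ge\Phi\Bigl(\operatorname{sgn}(u-Mq)\sqrt{2M\,\mathrm{KL}(u/M\,\|\,q)}\Bigr),$$

where KL is the Bernoulli relative entropy in nats. Apply this to the successes and to the failures, with $q=\nu/M$ and $M\to\infty$. The case $u=0$ is direct.

For (c), we may assume $u'<\min\{u,\nu\}$. Then $u-u'\le2\ell^{1/3}\sqrt\nu+\ell^{2/3}$, and the increase in $h^-$ equals $\int_{u'}^u(\ln(\nu/w))_+\,dw$. If $\nu\le32C\ell$, the interval has length $O(\ell^{5/6})$, so the integral is $O(\ell^{5/6}\ln\ell)$. Otherwise $\nu-u\le\sqrt{2C\ell\nu}\le\nu/4$, so $\nu-u'\le(1+o(1))\sqrt{2C\ell\nu}\le\nu/2$. The integrand is then $O(\sqrt{\ell/\nu})$, and the integral is $O(\ell^{5/6})$. $\square$

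## 3 Motivation

The question touches several lines of work. We describe the nearest ones.

**Buffered Rank Lists** The algorithm of Van Durme and Lall [2009b] is a shortlist algorithm of size $k$. They score it against lists computed offline, as we do. Their analysis uses the Zipfian gap between ranks, and they note that it becomes strong when the threshold is around 100. Their experiments use the threshold $c(x,y)>5$ of Church and Hanks [1990]. Their lower bound concerns running time on adversarial streams. We know of no earlier bound on the list length needed for i.i.d. streams.

**Sketched Associations** Goyal *et al.* [2012] compare sketches for estimating the counts behind association scores. Tai *et al.* [2018] retrieve high-PMI pairs from a sketched classifier, and Mirylenka *et al.* [2015] mine pairs of high conditional probability. These works approximate scores or find globally prominent pairs. We grant exact scores and study the loss caused by forgetting names.

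**Selection with Limited Recall** We borrow the word *shortlist* from the secretary problem of Agrawal *et al.* [2019], in which items have fixed values and arrive once. Ben Basat *et al.* [2017] study how many counters are needed to find the most frequent items of an i.i.d. stream. A frequent item keeps recurring, whereas a high-PMI word may co-occur with $x$ only $m$ times.

**Leaders Among Random Walks** The eventual leader among $N$ independent, identically distributed random walks typically has rank about $N^{1-t}$ at time $t$. This is a standard large-deviation calculation, of the kind used for the random energy model [Kistler, 2015], and it guides our proofs. Our task is to identify the right $N$ for PMI, where the rates are arbitrary and the scores are ratios of counts.

## 4 Lower Bound

Two informal examples show how many words can be in contention for the top of one list.

**Example 1 (rare words):** Give each $x$ its own block of $V/|X|$ words, each occurring with other partners a logarithmic number of times on average. The winners are the few eligible words that happen never to occur without $x$. Almost the whole block, on a logarithmic scale, is in contention.

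**Example 2 (frequent words):** Let all words be equally and very frequent, and let each co-occur with $x$ at a small rate $\lambda$. About $V\lambda^m$ words reach count $m$. Among these the winner is decided by fluctuations of $c(y)$, unless some word reaches count $m+1$ and wins outright. The field is largest when $V\lambda^{m+1}\approx1$, and it then has about $V^{1/(m+1)}$ members.

The larger of the two fields has size $V^\kappa$. A list of length $V^\sigma$ can recognize a winner only after time $1-\sigma/\kappa$. With probability $(1-\sigma/\kappa)^m$, all $m$ chances to admit that winner have passed by then. We now make this precise.

**Theorem 1:** Under the standard scaling, suppose that $n\ge2V(V+|X|+1)$ and that all buffers have length $o(n)$. There is a law $p$ on which every shortlist algorithm of size $s$ has miss rate at least $(1-\sigma/\kappa)_+^m-o(1)$.

The hard law is supplied by the next lemma. Reserve two filler words $x_*\in X$ and $y_*\in Y$.

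**Lemma 3:** Under these hypotheses there are a law $p$, a number $\mu$ and an integer $r_*\ge0$ with $h^-(\mu,r_*)=(\kappa+o(1))\ell$, such that for every $x\ne x_*$:

(i) every $y$ with $\lambda_y>0$ has $\mu_y=\mu$;

(ii) in expectation, $k(1-o(1))$ members of $\mathrm{PMI}_k(x)$ are *typical*, meaning that $A_y(1)=m$ and $R_y(1)\le r_*$.

**Proof of Lemma 3:** We specify the rates $np(x,y)$ for $y\ne y_*$, and put all remaining mass on $\langle x_*,y_*\rangle$. The specified rates will total at most $V(V+|X|+1)\le n/2$. By Lemma 1, applied to $k$ minus the number of typical words, it suffices to prove (ii) in the Poisson model.

Suppose first that $\kappa=1-\alpha$. Give each $x\ne x_*$ a private block of $w=\lfloor(V-1)/(|X|-1)\rfloor=V^{\kappa+o(1)}$ words. For $y$ in this block, $\langle x,y\rangle$ has rate $\lambda=1/\ell$ and $\langle x_*,y\rangle$ has rate $\mu$, where

$$w\,\Pr[\mathrm{Poi}(\lambda)\ge m]\,e^{-\mu}=k\ell.$$

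All other rates are zero. With $r_*=0$ we have $h^-(\mu,r_*)=\mu=(\kappa+o(1))\ell$. The number of eligible words with $R_y(1)=0$ is binomial with mean $k\ell$, so it is at least $k$ with probability $1-o(1)$. In that case $\mathrm{PMI}_k(x)$ consists of the first $k$ of them in the tie-breaking order. Given the set of these words, each has $A_y(1)=m$ with probability $1-O(\lambda)$.

Now suppose that $\kappa=1/(m+1)$. Give rate $\lambda=V^{-\kappa}/\ell$ to every $\langle x,y\rangle$ with $x\ne x_*$ and $y\ne y_*$. Choose the rate of $\langle x_*,y\rangle$ so that $\mu_y=\mu=V+|X|$. Let

$$D=(V-1)\Pr[\mathrm{Poi}(\lambda)=m]=V^{\kappa+o(1)},\qquad j=\ln\frac{D}{k\ell^2}.$$

Choose $r_0<\mu$ with $h^-(\mu,r_0)=j$, and put $r_*=\lceil r_0\rceil$. Lemma 2(c) gives $h^-(\mu,r_*)=(\kappa+o(1))\ell$. By Lemma 2(b), the number of words with $A_y(1)=m$ and $R_y(1)\le r_*$ is binomial with mean at least $Dg(j)=\Omega(k\ell)$. It is therefore at least $k$ with probability $1-o(1)$. The probability that some word has $A_y(1)>m$ is at most $V\lambda^{m+1}=o(1)$. Outside these two exceptional events, $\mathrm{PMI}_k(x)$ consists of $k$ typical words. $\square$

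**Proof of Theorem 1:** We may assume $\sigma<\kappa$. Fix $t\in(0,1)$ with $(1-t)\kappa>\sigma$, and fix $x\ne x_*$. Let $i$ be the first position at or after $tn$ at which a buffer ends, and let $t'=i/n=t+o(1)$. Let $Z_y$ count the occurrences of $y$ without $x$ after position $i$, and put $r=r_*+\eta\sqrt{r_*}$. Call a typical word *stranded* if all $m$ copies of $\langle x,y\rangle$ lie in the first $i$ positions and $Z_y\le(1-t')r$.

Given the final counts, the order of the stream is uniform. For a typical word, the first condition then has probability $\binom im/\binom nm=t^m+o(1)$. The variable $Z_y$ is hypergeometric, with mean at most $(1-t')r_*$ and variance at most $r_*$. By Chebyshev's inequality the second condition fails with probability $O(\eta^{-2})$; if $r_*=0$ it cannot fail. The expected number of stranded words is thus at least $k(t^m-o(1))$.

A stranded word can be in the final list only if it is in the list $L_i(x)$ held after position $i$. That list is independent of the rest of the stream. For each of its members, $Z_y$ has law $\mathrm{Bin}(n-i,\mu/n)$ by Lemma 3(i). The Chernoff bound and Lemma 2(c) give

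$$\Pr[Z_y\le(1-t')r]\le e^{-(1-t')h^-(\mu,r)}=V^{-(1-t)\kappa+o(1)}.$$

So $L_i(x)$ contains at most $sV^{-(1-t)\kappa+o(1)}=o(1)$ stranded words in expectation. Since $|X|\to\infty$, the miss rate is at least $t^m-o(1)$. Let $t$ increase to $1-\sigma/\kappa$. $\square$

The exponent $1/(m+1)$ arises because independent sampling cannot bring many words to count $m$ without bringing some to count $m+1$. A shuffled corpus is under no such constraint.

**Theorem 2:** Fix $m$, and let $|X|\to\infty$ and $k\le s=o(V)$. There is a random multiset, of a fixed size $n$, with the following property. If it is presented in uniformly random order, with buffers of length $o(n)$, then every shortlist algorithm of size $s$ has miss rate $1-o(1)$.

**Proof of Theorem 2:** Choose a uniformly random $k$-set $S\subseteq Y$, and let $M=V^3$. Include $m$ copies of every $\langle x,y\rangle$ with $x\ne x_*$. Include $M-1$ copies of $\langle x_*,y\rangle$ if $y\in S$, and $M$ copies otherwise. Then $\mathrm{PMI}_k(x)=S$ for every $x\ne x_*$.

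Order the items by independent uniform times, and fix $0<t<t'<1$. With probability $1-o(1)$, a buffer ends during $(t,t']$. Let $L'$ be the list of $x$ after the last buffer completed by time $t'$.

The counts of the pairs at time $t'$ are independent binomials, and given these counts the order so far is uniform. Replacing $S$ by the empty set therefore changes the law of this prefix, in total variation, by at most

$$k\cdot d_{\mathrm{TV}}\bigl(\mathrm{Bin}(M,t'),\mathrm{Bin}(M-1,t')\bigr)=O(k/\sqrt M)=o(1).$$

After the replacement, the prefix is independent of $S$. Hence $\mathbb E|L'\cap S|\le k(s/V+o(1))=o(k)$.

Each $y\in S$ has all its co-occurrences with $x$ before time $t$ with probability $t^m$. Provided a buffer ends during $(t,t']$, such a word is missed unless it lies in $L'$. The miss rate is therefore at least $t^m-o(1)$. Let $t\to1$. $\square$

## 5 Algorithm

To match Theorem 1 we use the algorithm of Van Durme and Lall [2009b] with exact counts, changing only the length of its lists.

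**Algorithm 1** GREEDY($s$)

1. Set $L(x)=\emptyset$ for every $x$.
2. For each buffer, first add its pairs to the counts. Then, for each $x$, replace $L(x)$ by the $s$ highest-ranked eligible words among $L(x)$ and the words paired with $x$ in the buffer, keeping all of them if there are fewer.
3. Report the first $k$ words of each list.

The last step loses nothing, because a member of $\mathrm{PMI}_k(x)$ that lies in $L(x)$ is among its first $k$ words. Let $\tau_y$ be the time of the last copy of $\langle x,y\rangle$. Induction over the buffers gives the one property of the algorithm that we need:

> **Retention.** If $y$ is eligible at the end, and at every time in $[\tau_y,1]$ fewer than $s$ eligible words rank ahead of it, then $y$ is in the final list.

### 5.1 Misclassification Probability Bound

**Theorem 3:** Under the standard scaling, GREEDY($s$) has miss rate at most $(1-\sigma/\kappa)_+^m+o(1)$, uniformly over all laws $p$, stream lengths and divisions into buffers.

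We derive this from a bound for each individual $x$. Define

$$W(x)=\sum_{y:\,p(y)>0}p(x\mid y),\qquad N(x)=\max\{W(x),\ V^{1/(m+1)}\}.$$

The two terms of $N(x)$ correspond to the two examples of Section 4.

**Theorem 4:** Fix $m$, $t_0\in(0,1)$ and $\varepsilon>0$, and let $k=V^{o(1)}$. If $s\ge V^\varepsilon N(x)^{1-t_0}$, then GREEDY($s$) satisfies

$$\mathbb E\,|\mathrm{PMI}_k(x)\setminus L(x)|\le k\,(t_0^m+o(1)),$$

uniformly over $p$, $n$, $x$ and the buffers.

The plan is to fix a deterministic cutoff that the winners pass, and then to count the words that can get ahead of a winner after time $t_0$. Fix $x$, discard the words with $\lambda_y=0$, and write $W=W(x)$, $N=N(x)$ and $\rho_y=p(x\mid y)=\lambda_y/(\lambda_y+\mu_y)$. Set

$$\delta=\min\Bigl\{\frac\varepsilon4,\frac{1-t_0}2\Bigr\},\qquad K=V^\delta,\qquad H=\frac{2\ell}{t_0},\qquad a_0=m+\Bigl\lceil\frac4{t_0\delta}\Bigr\rceil.$$

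Note that $e^{-t_0H}=V^{-2}$. Implied constants may depend on $m,t_0,\varepsilon$ only, and $V$ is taken large.

**The cutoff.** Work in the Poisson model, and suppose that the expected number of eligible words at time $1$ exceeds $K$. The other case is treated in the proof of Theorem 4. Given a *cutoff* $(\zeta,y_0)$, let $f_y$ be the probability that at time $1$ the word $y$ is eligible and has key at most $(\zeta,y_0)$. We can choose the cutoff so that

$$K\le\sum_yf_y\le K+1.\tag{2}$$

Indeed, let $\zeta$ be the least $z\ge0$ with $\sum_y\Pr[A_y(1)\ge m,\ R_y(1)\le zA_y(1)]\ge K$. The corresponding sum with $R_y(1)<\zeta A_y(1)$ is at most $K$. Admit the ties one word at a time, in order, until the sum is at least $K$.

Let $Y_0=Y$ if $\zeta>0$, and $Y_0=\{y:y\le y_0\}$ if $\zeta=0$. For an integer $a\ge m$, put $r(a)=(\lceil a\zeta\rceil-1)_+$. Then $r(a)\ge a\zeta-1$, and for $y\in Y_0$,

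$$f_y\ge\Pr[A_y(1)\ge a]\cdot\Pr[R_y(1)\le r(a)].\tag{3}$$

Call $y\in Y_0$ a *rival* if at some time $t\in[t_0,1]$,

$$A_y(t)\ge m,\qquad R_y(t)\le\zeta A_y(t),\qquad R_y(t)/t\le(\zeta+\eta\sqrt\zeta)\,A_y(t).\tag{4}$$

**Lemma 4:** In the Poisson model, the expected number of rivals is at most $V^{3\delta+o(1)}N^{1-t_0}$.

**Proof of Lemma 4:** All words below belong to $Y_0$. We split according to the value of $A_y(t)$ in (4).

*Case 1: $A_y(t)=a$ with $m\le a\le a_0$.* There are $O(1)$ such values, so fix one. Put

$$u=a(\zeta+\eta\sqrt\zeta),\qquad q_y=\Pr[A_y(1)\ge a],\qquad J_y=h^-(\mu_y,u).$$

By independence and Lemma 2(a), $y$ is a rival of this kind with probability at most $q_ye^{-t_0J_y}$. Words with $J_y>H$ contribute at most $1/V$ in total. Let $Y_1$ be the set of remaining words. We have

$$\sqrt u\le\sqrt{a\zeta}+\eta\sqrt a/2\le\sqrt{r(a)}+\ell^{1/3}.$$

So (3) and Lemma 2(b,c) give $f_y\ge q_ye^{-J_y}V^{-o(1)}$ on $Y_1$. By Hölder's inequality and (2),

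$$\sum_{Y_1}q_ye^{-t_0J_y}\le\Bigl(\sum_{Y_1}q_ye^{-J_y}\Bigr)^{t_0}\Bigl(\sum_{Y_1}q_y\Bigr)^{1-t_0}\le V^{\delta+o(1)}\Bigl(\sum_{Y_1}q_y\Bigr)^{1-t_0}.$$

To bound the last sum, note that (1) gives $\sqrt{\mu_y}\le\sqrt{a\zeta}+O(\sqrt\ell)$ on $Y_1$.

If $\zeta\le\ell^2$, then $\mu_y=O(\ell^2)$. Since $q_y\le\min\{1,\lambda_y\}\le(1+\mu_y)\rho_y$, we get $\sum_{Y_1}q_y=O(\ell^2W)$.

If $\zeta>\ell^2$, then $\mu_y\le(1+o(1))a\zeta\le r(a+1)$. Now (3) and Lemma 2(b) give $f_y\ge\frac12\Pr[A_y(1)\ge a+1]$. Moreover,

$$q_y=O\bigl(\Pr[A_y(1)\ge a+1]^{a/(a+1)}\bigr).$$

For $\lambda_y\le1$ this holds because $q_y\le\lambda_y^a$ and the probability on the right is $\Omega(\lambda_y^{a+1})$. For $\lambda_y>1$ that probability is $\Omega(1)$. A second use of Hölder's inequality yields

$$\sum_{Y_1}q_y=O\bigl(V^{1/(a+1)}(K+1)^{a/(a+1)}\bigr)=O\bigl(V^{1/(m+1)+\delta}\bigr).$$

In either event, Case 1 contributes at most $V^{2\delta+o(1)}N^{1-t_0}$.

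*Case 2: $A_y(t)>a_0$.* For $t_1\in[t_0,1)$, let $E_y(t_1)$ be the event that $A_y(t)>a_0$ and $R_y(t)\le\zeta A_y(t)$ for some $t\in[t_1,1]$. Define

$$I_y=\min_{a\in[a_0,\infty)}\bigl(h^+(\lambda_y,a)+h^-(\mu_y,\zeta a)\bigr).$$

On $E_y(t_1)$, taking $a=A_y(t)/t$ shows that $h^+(\lambda_y,A_y(t)/t)+h^-(\mu_y,R_y(t)/t)\ge I_y$. The suprema of the two terms over $t\in[t_1,1]$ are independent. By Lemma 2(a),

$$\Pr[E_y(t_1)]\le(1+t_1I_y)\,e^{-t_1I_y}.$$

Words with $I_y\ge H$ therefore contribute $o(1)$ in total.

If $I_y<H$, let $a$ attain the minimum. By (1), $\ln(a/\lambda_y)\le1+H/a_0\le1+\delta\ell/2$. Since $\partial h(\nu,u)/\partial u=\ln(u/\nu)$, rounding $a$ up to $\lceil a\rceil$ raises $h^+(\lambda_y,a)$ by at most $2+\delta\ell/2$. Also $\sqrt{\zeta a}\le\sqrt{r(\lceil a\rceil)}+1$. So (3) and Lemma 2(b,c) give $f_y\ge e^{-I_y}V^{-\delta}$. With $Y_2=\{y:I_y<H\}$, Hölder's inequality and (2) now give

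$$\sum_y\Pr[E_y(t_1)]\le V^{\delta+o(1)}\sum_{Y_2}f_y^{\,t_1}+o(1)\le V^{2\delta+o(1)}|Y_2|^{1-t_1}+o(1).\tag{5}$$

*Case 2a: $\zeta\le\ell^2$.* We claim that $\rho_y\ge V^{-\delta}$ on $Y_2$. Suppose otherwise, and let $a$ attain $I_y<H$. By (1), $\mu_y\le2\zeta a+4H=O(\ell^2a)$. Since $\lambda_y\le2V^{-\delta}\mu_y$, we have $a/\lambda_y\ge V^{\delta-o(1)}$. By (1) again, $h^+(\lambda_y,a)\ge a_0(\delta-o(1))\ell>H$, a contradiction. Hence $|Y_2|\le V^\delta W$, and (5) with $t_1=t_0$ bounds the contribution by $V^{3\delta+o(1)}N^{1-t_0}$.

*Case 2b: $\zeta>\ell^2$.* Times $t\ge1-\delta$ contribute at most $V^{3\delta+o(1)}$, by (5) with $t_1=1-\delta$. For earlier times we use the third condition in (4). By Lemma 2(a), except with probability $V^{-2}$ we have $h^-(\mu_y,R_y(t)/t)\le H$ throughout $[t_0,1]$. In that case (1) and (4) imply

$$\sqrt{\mu_y}\le\sqrt{(\zeta+\eta\sqrt\zeta)A_y(t)}+\sqrt{2H}=(1+o(1))\sqrt{\zeta A_y(t)}.$$

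A rival with $t\le1-\delta$ must therefore satisfy

$$A_y(1-\delta)\ge b:=\max\{a_0,\ (1-\delta/2)\mu_y/\zeta\}.$$

Put $a=\lfloor b/(1-\delta)\rfloor\ge a_0$ and $j=h^+(\lambda_y,a)$. By Lemma 2(a), the displayed event has probability at most $e^{-(1-\delta)j}$. On the other hand,

$$\frac b{1-\delta}-\frac{\mu_y}\zeta\ge\frac b{1-\delta}-\frac b{1-\delta/2}\ge\frac{b\delta}2\ge2.$$

So $a\ge\mu_y/\zeta+1$, and thus $r(a)\ge\mu_y$. Now (3) and Lemma 2(b) give $f_y\ge g(j)/2$. Separating $j\le H$ from $j>H$, we obtain

$$e^{-(1-\delta)j}\le V^{o(1)}f_y^{1-\delta}+V^{-2}.$$

By Hölder's inequality and (2), these terms sum to at most $V^{2\delta+o(1)}$. Adding the cases proves the lemma. $\square$

**Proof of Theorem 4:** We return to the stream of fixed length $n$. At most one word has $p(y)>1/2$, and Lemma 1 applies to each of the others.

Suppose that the Poisson model has at most $K$ eligible words in expectation. Then the actual stream has at most $4K+1$ in expectation. With probability $1-o(1)$ there are at most $s$ of them, and Retention shows that nothing is missed.

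Otherwise, choose the cutoff as above. We claim that with probability $1-o(1)$:

(i) there are fewer than $s$ rivals;

(ii) at time $1$, at least $k$ eligible words have key at most the cutoff.

Statement (i) follows from Lemmas 1 and 4 and Markov's inequality, because $\varepsilon\ge4\delta$. For (ii), divide the words with $p(y)\le1/2$ into at most three groups, each of probability at most $1/2$. Such a division is obtained by starting from singletons and merging for as long as possible. By (2), one group has $\sum f_y\ge(K-1)/3$. In the Poisson model its words pass the cutoff independently. Since $k=o(K)$, Chebyshev's inequality shows that fewer than $k$ of them pass with probability $O(1/K)$. Lemma 1 transfers this bound to the actual stream.

Call $y$ *steady* if

$$R_y(t)\le t\Bigl(R_y(1)+\eta\sqrt{R_y(1)}\Bigr)\qquad\text{for all }t\in[t_0,1].$$

Condition on the final counts, which determine $\mathrm{PMI}_k(x)$. The arrival times are then independent and uniform, so each member $y$ has $\tau_y<t_0$ with probability $t_0^{A_y(1)}\le t_0^m$. The Dvoretzky–Kiefer–Wolfowitz inequality [Massart, 1990] says that the empirical distribution function of $r$ uniform points deviates from the identity by more than $z/\sqrt r$ with probability at most $2e^{-2z^2}$. Taking $z=t_0\eta$ shows that $y$ is steady with probability $1-o(1)$.

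Now assume (i) and (ii), and let $y\in\mathrm{PMI}_k(x)$ be steady with $\tau_y\ge t_0$. By (ii), its final key is at most the cutoff. For $t\in[\tau_y,1]$ we have $A_y(t)=A_y(1)$ and $R_y(t)\le R_y(1)$, so its key at time $t$ is also at most the cutoff. Steadiness gives, in addition,

$$\frac{R_y(t)}{A_y(t)}\le t\,\frac{R_y(1)+\eta\sqrt{R_y(1)}}{A_y(1)}\le t\,(\zeta+\eta\sqrt\zeta).$$

Every eligible word ranked ahead of $y$ at time $t$ therefore lies in $Y_0$ and satisfies (4). By (i) there are fewer than $s$ such words, so $y$ is retained. The expected number of misses is thus at most $k(t_0^m+o(1))$. $\square$

**Proof of Theorem 3:** There is nothing to prove if $\sigma=0$. Otherwise choose $t_0\in(0,1)$ and $\varepsilon>0$ with $(1-t_0)\kappa+3\varepsilon<\sigma$. Since $\sum_xp(x\mid y)=1$ for each $y$ of positive probability,

$$\sum_xW(x)\le V.$$

Hence all but a $V^{-\varepsilon}$ fraction of the words $x$ have $W(x)\le V^{1+\varepsilon}/|X|$, and so $N(x)\le V^{\kappa+\varepsilon+o(1)}$. Theorem 4 applies to each of these words, and the miss rate is at most $t_0^m+o(1)$. Let $t_0$ decrease to $(1-\sigma/\kappa)_+$. $\square$

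## 6 Examples

Table 1 evaluates the minimax miss rate in several settings, under the hypotheses of Theorems 1–3.

**Table 1:** Limiting minimax miss rate for lists of length $V^{\sigma+o(1)}$.

| Stream | Size of $X$ | Miss rate | Critical exponent |
|---|---|---|---|
| i.i.d. | $V^{o(1)}$, unbounded | $(1-\sigma)_+^m$ | $1$ |
| i.i.d. | $V^{1/2}$ | $(1-2\sigma)_+^m$ | $1/2$ |
| i.i.d. | $V$ | $(1-(m+1)\sigma)_+^m$ | $1/(m+1)$ |
| shuffled | unbounded | $1$ for all $\sigma<1$ | $1$ |

For $X=Y$ and the customary threshold $c(x,y)>5$, the limit is $(1-7\sigma)_+^6$. Lists of length $V^{1/14}$ miss at most $1/64$ of the entries in the limit, and lists of length $V^{1/7}$ miss a vanishing fraction. Lists of length $k$ miss almost all entries in the worst case. So the guarantee of Van Durme and Lall [2009b] does need some distributional assumption beyond independence when $m$ is fixed.

The limit is the same for all buffer lengths that are $o(n)$. This agrees qualitatively with the weak dependence on buffer size in their experiments. It is not a numerical prediction for those experiments, since our error terms decay slowly and pairs drawn from one document are not independent.

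## 7 Conclusions

We determined how accuracy trades against list length for streaming PMI on i.i.d. data, with exact counts, a fixed threshold and $k=V^{o(1)}$. The greedy rule is asymptotically minimax optimal. The count threshold plays two roles: it gives each winner $m$ chances of admission, and when $X=Y$ it reduces the field of contenders for most words to about $V^{1/(m+1)}$.

Our measure is agreement with the offline list. The hard streams contain ties or near-ties, so an algorithm judged by PMI values alone may do better. We have also not analyzed approximate counters. Finally, for $X=Y$ the formula suggests that lists only slightly longer than $k$ become accurate once $m$ passes $\sqrt{\ln V}$. Proving this would require estimates that are uniform in $m$.
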